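\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\xb}{\mathbf{x}}
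\newcommand{\bbb}{\mathbf{b}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Regret}{\mathrm{Regret}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{\huge A Short Proof of the Regret Bound for Discounted MDPs with Feature Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic algorithms for discounted Markov Decision Processes (MDPs) often replan only when the determinant of a Gram matrix has doubled. Zhou, He and Gu showed that one such algorithm, UCLK, has regret $\tilde O(d\sqrt{T}/(1-\gamma)^2)$ over $T$ rounds when the discount factor is $\gamma$ and the transition kernel is linear in $d$ known features. We give a short, self-contained proof of their theorem, for the same algorithm, parameters and confidence level. The idea is to give up on the last round of each epoch and record it as a round of confidence width one. The optimistic value gap then satisfies the same one-step inequality in every round, and the squared widths in each epoch sum to at most two. As a result, the proof needs no elliptical potential lemma, no comparison of norms through determinants, and no separate analysis of policy switches. The bound it gives has smaller constants and one term fewer than the original.
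\end{abstract}

\section{Introduction}

Feature mappings allow a reinforcement learning agent to learn at a rate that does not depend on the number of states and actions. For discounted Markov Decision Processes (MDPs), a basic result of this kind is due to \citet{zhou2021provably}. They considered \emph{linear kernel MDPs}, whose transition kernel is linear in a known $d$-dimensional feature mapping. Their main theorem states that the algorithm UCLK has regret $\tilde O(d\sqrt T/(1-\gamma)^2)$ along a single trajectory, with no simulator and no mixing assumption.

UCLK keeps its value function fixed during an epoch, and much of the known analysis is spent on the consequences. The regret is split into an estimation term, a martingale term and a term that telescopes within each epoch. The estimation term is transferred from the Gram matrix at the start of the epoch to the current one, then clipped, then summed with the elliptical potential lemma. The telescoping term leaves an error at each policy switch, so the epochs must also be counted. The same steps recur in later work, such as \citet{chae2024learning}. This leads us to ask:
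\begin{center}
\emph{Can one estimate pay for both the estimation error and the policy switches?}
\end{center}

It can, because the difficulties all arise in the same round. The last round of an epoch is the only one after which the value function changes. It is also the only one whose feature vector can be long in the norm that the algorithm uses for planning. We bound the value gap in that round trivially, which costs no more than a confidence width of one. In the other rounds, the stopping rule itself forces the squared widths to sum to at most one.

This observation has two consequences.
\begin{itemize}
\item The main theorem of \citet{zhou2021provably} follows from the usual confidence set, a one-step inequality (Lemma~\ref{lemma:step}) and a sum of squares (Lemma~\ref{lemma:width}). We prove all three from textbook inequalities, and quote no result from the bandit or reinforcement learning literature beyond the Bellman equations.
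\item The regret bound improves slightly. Its constants are smaller, and the additive term for policy switches disappears (Theorem~\ref{thm:regret}).
\end{itemize}
The lower bound in \citet{zhou2021provably} is a separate theorem, which we do not revisit.

Section~\ref{sec:related} discusses earlier work and the ideas that we borrow. Sections~\ref{sec:prelim} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:main} states the theorem, Section~\ref{sec:proof} derives it from three lemmas, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in Appendix~\ref{app:lemmas}. Appendix~\ref{app:square} records a by-product that the main proof does not use.

\medskip
\noindent\textbf{Notation}
Vectors and matrices are set in bold, and $\|\xb\|_{\bSigma}^2=\xb^\top\bSigma\xb$. We write $[x]_+=\max\{x,0\}$, and $\log$ is the natural logarithm. Inequalities between functions are pointwise, and a number also stands for the corresponding constant function. Logarithmic factors are suppressed in $\tilde O(\cdot)$.

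\section{Related Work}\label{sec:related}

\noindent\textbf{Infinite-horizon linear kernel MDPs.}
The model is also called the linear mixture model. It was studied in the episodic setting by \citet{jia2020model} and \citet{ayoub2020model}, who estimated its parameter by regression on value targets. UCLK combines this regression with the extended value iteration of \citet{jaksch2010near} and the determinant-doubling rule of \citet{abbasi2011improved}. The proof of \citet{zhou2021provably} is the closest to ours, and we keep its plan of bounding the regret by the optimistic value gap. \citet{zhou2021nearly} used variance-weighted regression to obtain $\tilde O(d\sqrt T/(1-\gamma)^{1.5})$ regret with a more elaborate algorithm. \citet{chen2022sample} modified UCLK to obtain a uniform-PAC guarantee, and \citet{chae2024learning} adapted it to average rewards. \citet{moulin2023optimistic} replaced extended value iteration by regularized dynamic programming. Their algorithm uses resets and their guarantee concerns a different, expected regret, so it does not imply the theorem considered here.

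\medskip
\noindent\textbf{Sums of confidence widths.}
The standard treatment of rare updates combines the elliptical potential lemma with a comparison of norms through determinants \citep[Lemmas 11 and 12]{abbasi2011improved}. Bounding a whole batch of widths by a log-determinant is also known. See \citet[Lemma 35]{zanette2021cautiously} and \citet[Lemma 7]{zanette2021design}, where the determinant ratio between consecutive updates is bounded. The inequality $\det(\Ib+\Ab)\ge1+\tr\Ab$ that we use appears in a potential argument of \citet[Lemma 24]{lee2023improved}. Rounds with long feature vectors are counted separately in \citet[Exercise 19.3]{lattimore2020bandit}. What we add is the choice of widths in \eqref{eq:width} together with the one-step inequality, which let a single batch estimate cover the estimation error, the long feature vectors and the policy switches.

\medskip
\noindent\textbf{Confidence sets and planning.}
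We claim no novelty for the confidence bound, Lemma~\ref{lemma:conf}. Its proof is the method of mixtures \citep{delapena2004self,abbasi2011improved}, applied to the squared loss in the spirit of \citet{flynn2023improved}. The two properties of the Bellman operator that we use, monotonicity and discounting of constants, go back to \citet{blackwell1965discounted}.

\section{Preliminaries}\label{sec:prelim}

A discounted MDP has a countable state space $\cS$, an action space $\cA$, a discount factor $\gamma\in[0,1)$, a known reward function $r:\cS\times\cA\to[0,1]$ and a transition kernel $\PP(s'|s,a)$. Throughout, we write
\begin{align*}
H=1/(1-\gamma),\qquad\text{so that}\qquad 1+\gamma H=H.
\end{align*}
The optimal value functions $V^*$ and $Q^*$ take values in $[0,H]$. They satisfy the Bellman optimality equations $V^*(s)=\max_aQ^*(s,a)$ and $Q^*(s,a)=r(s,a)+\gamma\sum_{s'}\PP(s'|s,a)V^*(s')$. As in \citet{zhou2021provably}, maxima over actions are taken to be attained. Ties are broken by a fixed rule.

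\begin{definition}[\citealp{zhou2021provably}]\label{def:linear}
The MDP is a \emph{linear kernel MDP} if $\PP(s'|s,a)=\la\bphi(s'|s,a),\btheta^*\ra$ for a known mapping $\bphi$ into $\RR^d$ and an unknown vector $\btheta^*$ such that
\begin{itemize}
\item $\|\btheta^*\|_2\le\sqrt d$;
\item the vector $\bphi_V(s,a)=\sum_{s'}\bphi(s'|s,a)V(s')$ satisfies $\|\bphi_V(s,a)\|_2\le\sqrt dR$ for all $(s,a)$ and all $V:\cS\to[0,R]$.
\end{itemize}
\end{definition}

Starting from an arbitrary state $s_1$, a policy $\pi$ chooses $a_t$ as a function of the history and then observes $s_{t+1}\sim\PP(\cdot|s_t,a_t)$. Let $\cF_t=\sigma(s_1,\dots,s_t)$ and $\EE_t=\EE[\,\cdot\,|\cF_t]$. The value of $\pi$ in round $t$ is $V^\pi_t(s_t)=\EE_t\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i})$. It lies in $[0,V^*(s_t)]$, and the tower property gives
\begin{align}
V_t^\pi(s_t)=r(s_t,a_t)+\gamma\,\EE_tV^\pi_{t+1}(s_{t+1}).\label{eq:bellman}
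\end{align}

\begin{definition}[\citealp{liu2020regret,zhou2021provably}]
The regret of $\pi$ after $T$ rounds is $\Regret(T)=\sum_{t=1}^T\Delta_t$, where $\Delta_t=V^*(s_t)-V_t^\pi(s_t)$.
\end{definition}

\noindent\textbf{Probabilistic tools.}
We use three classical facts \citep{hoeffding1963,azuma1967,ville1939}. Let $\delta\in(0,1)$, and let $Y_t\in[0,H]$ be $\cF_t$-measurable for each $t$.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $z$ is $\cF_t$-measurable, then $\EE_t\exp\big(z(Y_{t+1}-\EE_tY_{t+1})\big)\le\exp(z^2H^2/8)$.
\item \emph{The Azuma--Hoeffding inequality.} With probability at least $1-\delta$, we have $\sum_{t=1}^T(\EE_tY_{t+1}-Y_{t+1})\le H\sqrt{T\log(1/\delta)/2}$.
\item \emph{Ville's inequality.} If $(M_t)_{t\ge1}$ is a nonnegative supermartingale and $M_1$ is a positive constant, then with probability at least $1-\delta$, we have $M_t\le M_1/\delta$ for all $t$.
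\end{itemize}

\section{The UCLK Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the algorithm of \citet{zhou2021provably}, with extended value iteration written as a power of an operator. Let $\cB$ be the set of all $\btheta$ for which $\la\bphi(\cdot|s,a),\btheta\ra$ is a probability distribution at every $(s,a)$. In particular, $\btheta^*\in\cB$. When the confidence set $\cC_k$ meets $\cB$, define for bounded $Q$
\begin{align}
(\cT_kQ)(s,a)=r(s,a)+\gamma\max_{\btheta\in\cC_k\cap\cB}\la\btheta,\bphi_V(s,a)\ra,\qquad\text{where } V=\max_{a'}Q(\cdot,a').\label{eq:operator}
\end{align}

\begin{algorithm}[ht]
\caption{UCLK \citep{zhou2021provably}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\lambda>0$, radius $\beta$, number of iterations $U$
\STATE Observe $s_1$ and set $t\leftarrow1$, $\bSigma_1\leftarrow\lambda\Ib$, $\bbb_1\leftarrow\mathbf 0$
\FOR{epochs $k=0,1,\dots$}
\STATE $t_k\leftarrow t$ and $\cC_k\leftarrow\{\btheta:\|\btheta-\bSigma_{t_k}^{-1}\bbb_{t_k}\|_{\bSigma_{t_k}}\le\beta\}$
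\STATE $Q_k\leftarrow\cT_k^UH$ if $\cC_k\cap\cB\ne\emptyset$, and $Q_k\leftarrow H$ otherwise
\STATE $V_k\leftarrow\max_aQ_k(\cdot,a)$
\REPEAT
\STATE Play $a_t\in\argmax_aQ_k(s_t,a)$ and observe $s_{t+1}$
\STATE $\xb_t\leftarrow\bphi_{V_k}(s_t,a_t)$ and $y_t\leftarrow V_k(s_{t+1})$
\STATE $\bSigma_{t+1}\leftarrow\bSigma_t+\xb_t\xb_t^\top$, \ $\bbb_{t+1}\leftarrow\bbb_t+y_t\xb_t$, \ $t\leftarrow t+1$
\UNTIL{$\det\bSigma_t>2\det\bSigma_{t_k}$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Basic properties}
Each inner product in \eqref{eq:operator} is an average of $V$. Hence $\cT_k$ is monotone, and $\cT_k(Q+c)=\cT_kQ+\gamma c$ for every constant $c$. Since $1+\gamma H=H$, it also preserves the range $[0,H]$. Thus, on every trajectory,
\begin{align*}
0\le V_k\le H,\qquad y_t\in[0,H],\qquad \EE_ty_t=\la\btheta^*,\xb_t\ra,\qquad\|\xb_t\|_2^2\le dH^2.
\end{align*}
Put $L=\log(1+TH^2/\lambda)$. The AM--GM inequality for the eigenvalues of $\bSigma_t$ gives
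\begin{align}
\log\det(\bSigma_t/\lambda)\le d\log\frac{\tr\bSigma_t}{\lambda d}\le dL\qquad\text{for all }t\le T+1.\label{eq:det}
\end{align}

\section{Main Theory}\label{sec:main}

We prove the regret bound in the following form. The values of $\beta$ and $U$ are exactly those of \citet{zhou2021provably}.

\begin{theorem}\label{thm:regret}
Let $\lambda>0$, $T\ge1$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg} on a linear kernel MDP with
\begin{align}
\beta=\frac1{1-\gamma}\sqrt{d\log\frac{\lambda(1-\gamma)^2+Td}{\delta\lambda(1-\gamma)^2}}+\sqrt{\lambda d},\qquad U=\bigg\lceil\frac{\log(T/(1-\gamma))}{1-\gamma}\bigg\rceil.\label{eq:params}
\end{align}
Then, with probability at least $1-2\delta$,
\begin{align}
\Regret(T)\le\frac{4\beta}{1-\gamma}\sqrt{dT\log\frac{\lambda+T/(1-\gamma)^2}{\lambda}}+\frac1{(1-\gamma)^2}+\frac{\sqrt{T\log(1/\delta)}}{(1-\gamma)^2}.\label{eq:main}
\end{align}
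\end{theorem}

For $\lambda=1$, the right-hand side is $\tilde O(d\sqrt T/(1-\gamma)^2)$.

\begin{remark}
Under the same hypotheses and with the same probability, the main theorem of \citet{zhou2021provably} bounds the regret by
\begin{align*}
\frac{6\beta}{1-\gamma}\sqrt{dT\log\frac{\lambda+T/(1-\gamma)^2}{\lambda}}+\frac5{(1-\gamma)^2}+\frac{3\sqrt{T\log(1/\delta)}}{(1-\gamma)^2}+\frac{3d}{(1-\gamma)^2}\log\frac{2\lambda+Td}{\lambda(1-\gamma)^2}.
\end{align*}
The first three terms dominate those of \eqref{eq:main}, and the fourth is positive. Theorem~\ref{thm:regret} therefore implies their statement for all values of the parameters.
\end{remark}

\section{Proof of the Main Theory}\label{sec:proof}

We may assume $\delta<1/2$, as otherwise there is nothing to prove. The choice \eqref{eq:params} enters only through the inequalities
\begin{align}
\beta^2\ge\lambda d+H^2d\big(L+\log(1/\delta)\big),\qquad 2\beta\ge2H\sqrt{\log2}\ge H,\qquad T\gamma^U\le Te^{-(1-\gamma)U}\le1.\label{eq:facts}
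\end{align}

Let $k(t)$ be the epoch that contains round $t$. Call $t$ a \emph{switching round} if it ends its epoch, that is, if $\det\bSigma_{t+1}>2\det\bSigma_{t_{k(t)}}$. This event belongs to $\cF_t$, because $\bSigma_{t+1}$ does not depend on $s_{t+1}$. Define the \emph{width} $w_t$ and the \emph{optimistic gap} $D_t$ by
\begin{align}
w_t=\begin{cases}1&\text{if $t$ is a switching round},\\ \|\xb_t\|_{\bSigma_{t_{k(t)}}^{-1}}&\text{otherwise},\end{cases}
\qquad\quad D_t=\big[V_{k(t)}(s_t)-V_t^\pi(s_t)\big]_+.\label{eq:width}
\end{align}
Both are $\cF_t$-measurable, and $0\le D_t\le H$ on every trajectory. The first of our three lemmas is the usual confidence bound.

\begin{lemma}\label{lemma:conf}
With probability at least $1-\delta$, we have $\btheta^*\in\cC_{k(t)}$ for all $t\le T$.
\end{lemma}

The second bounds the gap in one round by the discounted gap in the next. It holds across policy switches too, so it can be summed without regard to epochs.

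\begin{lemma}\label{lemma:step}
If $\btheta^*\in\cC_{k(t)}$, then $\Delta_t\le D_t\le\gamma\,\EE_tD_{t+1}+2\beta w_t+\gamma^U$.
\end{lemma}

The third is deterministic. It holds because an epoch contributes at most $2$ to the sum, and doubles the determinant by the time it ends.

\begin{lemma}\label{lemma:width}
On every trajectory, $\sum_{t=1}^Tw_t^2\le3dL$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $G=\sum_{t=1}^TD_t$. Since $\sum_{t=1}^TD_{t+1}\le G+H$, the Azuma--Hoeffding inequality shows that, with probability at least $1-\delta$,
\begin{align*}
\sum_{t=1}^T\EE_tD_{t+1}\le G+H+H\sqrt{T\log(1/\delta)}.
\end{align*}
With probability at least $1-2\delta$, this inequality and the event of Lemma~\ref{lemma:conf} both hold. In that case we sum Lemma~\ref{lemma:step} over $t\le T$. Lemma~\ref{lemma:width} and the Cauchy--Schwarz inequality give $\sum_{t=1}^Tw_t\le\sqrt{3dTL}$, and $T\gamma^U\le1$ by \eqref{eq:facts}. Therefore
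\begin{align*}
\Regret(T)\le G\le\gamma G+\gamma H+H\sqrt{T\log(1/\delta)}+2\beta\sqrt{3dTL}+1.
\end{align*}
Solving for $G$ and using $1+\gamma H=H$, we obtain $G\le4\beta H\sqrt{dTL}+H^2+H^2\sqrt{T\log(1/\delta)}$. This proves \eqref{eq:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the last round of each epoch is recorded as a round of width one, the regret bound for UCLK reduces to summing a one-step inequality. The widths stay in the norm that the algorithm uses for planning, and policy switches need no term of their own. We have not examined how far the same accounting shortens the analysis of variance-weighted algorithms, which must also control a sum of conditional variances.

\appendix

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lemma:conf}}

\begin{proof}
Let $c=2/H^2$. For $\btheta\in\RR^d$, put
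\begin{align*}
\ell_t(\btheta)=\lambda\|\btheta\|_2^2+\sum_{i<t}\big(y_i-\la\btheta,\xb_i\ra\big)^2,\qquad M_t(\btheta)=\exp\big(c\,\ell_t(\btheta^*)-c\,\ell_t(\btheta)\big).
\end{align*}
With $z=\la\btheta-\btheta^*,\xb_t\ra$, the ratio $M_{t+1}(\btheta)/M_t(\btheta)$ equals $\exp\big(2cz(y_t-\EE_ty_t)-cz^2\big)$. By Hoeffding's lemma, its conditional mean is at most $1$. So $M_t(\btheta)$ is a nonnegative supermartingale, and by Tonelli's theorem so is $M_t=\int_{\RR^d}M_t(\btheta)\,\mathrm d\btheta$. Completing the square gives $\ell_t(\btheta)=\min\ell_t+\|\btheta-\bSigma_t^{-1}\bbb_t\|_{\bSigma_t}^2$. The integral is therefore Gaussian:
\begin{align*}
M_t=\kappa\,(\det\bSigma_t)^{-1/2}\exp\big(c\|\btheta^*-\bSigma_t^{-1}\bbb_t\|^2_{\bSigma_t}\big),\qquad\text{where }\kappa=\int_{\RR^d}e^{-c\|\btheta\|_2^2}\,\mathrm d\btheta.
\end{align*}
By Ville's inequality, with probability at least $1-\delta$ we have $M_t\le M_1/\delta$ for all $t$. After taking logarithms, this reads
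\begin{align*}
\|\btheta^*-\bSigma_t^{-1}\bbb_t\|_{\bSigma_t}^2\le\lambda\|\btheta^*\|_2^2+\frac{H^2}4\log\det(\bSigma_t/\lambda)+\frac{H^2}2\log\frac1\delta.
\end{align*}
For $t\le T$, the right-hand side is at most $\beta^2$ by $\|\btheta^*\|_2^2\le d$, \eqref{eq:det} and \eqref{eq:facts}. Taking $t=t_k$ shows that $\btheta^*\in\cC_k$ whenever $t_k\le T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:step}}

\begin{proof}
Write $k=k(t)$. Since $\btheta^*\in\cC_k\cap\cB$, we have $Q_k=\cT_k^UH$ and $Q^*\le\cT_kQ^*$. We also have $Q^*\le H\le\cT_kH+1$, because $\cT_kH=r+\gamma H$. Apply $\cT_k^U$ to this last chain. As $\cT_k$ is monotone and multiplies added constants by $\gamma$, we get
\begin{align}
Q^*\le\cT_k^UQ^*\le Q_k\le\cT_kQ_k+\gamma^U.\label{eq:sandwich}
\end{align}
In particular $V^*\le V_k$, so $\Delta_t\le D_t$.

If $t$ is a switching round, then $D_t\le H\le2\beta=2\beta w_t$ by \eqref{eq:facts}, and the claim follows from $D_{t+1}\ge0$.

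Suppose that $t$ is not a switching round. Every $\btheta\in\cC_k$ satisfies $\|\btheta-\btheta^*\|_{\bSigma_{t_k}}\le2\beta$, so $\la\btheta,\xb_t\ra\le\la\btheta^*,\xb_t\ra+2\beta w_t$ by the Cauchy--Schwarz inequality. Since $\la\btheta^*,\xb_t\ra=\EE_tV_k(s_{t+1})$, the last inequality in \eqref{eq:sandwich} yields
\begin{align*}
V_k(s_t)=Q_k(s_t,a_t)\le r(s_t,a_t)+\gamma\,\EE_tV_k(s_{t+1})+2\beta w_t+\gamma^U.
\end{align*}
Whatever the next state is, $k(t+1)=k$, and hence $V_k(s_{t+1})-V^\pi_{t+1}(s_{t+1})\le D_{t+1}$. Subtracting \eqref{eq:bellman} therefore gives
\begin{align*}
V_k(s_t)-V_t^\pi(s_t)\le\gamma\,\EE_tD_{t+1}+2\beta w_t+\gamma^U.
\end{align*}
The right-hand side is nonnegative, so it also bounds $D_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:width}}

\begin{proof}
Fix an epoch $k$ with $t_k\le T$. Let $\tau$ be its switching round if that occurs by time $T$, and let $\tau=T+1$ otherwise. The sum $W=\sum_{t=t_k}^{\tau-1}w_t^2$ is the trace of the positive semidefinite matrix $\Ab=\bSigma_{t_k}^{-1/2}(\bSigma_\tau-\bSigma_{t_k})\bSigma_{t_k}^{-1/2}$. If $\alpha_1,\dots,\alpha_d\ge0$ are the eigenvalues of $\Ab$, then
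\begin{align*}
1+W=1+\sum_i\alpha_i\le\prod_i(1+\alpha_i)=\frac{\det\bSigma_\tau}{\det\bSigma_{t_k}}\le2,
\end{align*}
where the last step holds because the epoch has not ended before round $\tau$.

If $\tau\le T$, the epoch contributes $W+1\le2\le2\log_2(\det\bSigma_{t_{k+1}}/\det\bSigma_{t_k})$ to $\sum_{t=1}^Tw_t^2$. If $\tau=T+1$, it contributes $W\le\log_2(1+W)\le\log_2(\det\bSigma_{T+1}/\det\bSigma_{t_k})$, where the first step uses $W\in[0,1]$. Summing over epochs and applying \eqref{eq:det}, we obtain
\begin{equation*}
\sum_{t=1}^Tw_t^2\le2\log_2\det(\bSigma_{T+1}/\lambda)\le\frac{2dL}{\log2}\le3dL.\qedhere
\end{equation*}
\end{proof}

\section{From the One-Step Inequality to Sample Complexity}\label{app:square}

This appendix is not needed for Theorem~\ref{thm:regret}. Lemma~\ref{lemma:step} relates nonnegative quantities round by round, so it can be squared before it is summed.

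\begin{proposition}
In the setting of Theorem~\ref{thm:regret}, with probability at least $1-2\delta$,
\begin{align*}
\sum_{t=1}^T\Delta_t^2\le48H^2\beta^2dL+2H^4\log(1/\delta)+6H^3.
\end{align*}
\end{proposition}

\begin{proof}
Put $\mu=1-\gamma$, $u_t=2\beta w_t+\gamma^U$ and $S=\sum_{t=1}^TD_t^2$. On the event of Lemma~\ref{lemma:conf}, Lemma~\ref{lemma:step} reads $0\le\Delta_t\le D_t\le\gamma\,\EE_tD_{t+1}+\mu\cdot Hu_t$. Jensen's inequality then gives
\begin{align}
\Delta_t^2\le D_t^2\le\gamma\,\EE_tD_{t+1}^2+Hu_t^2.\label{eq:squared}
\end{align}
By Lemma~\ref{lemma:width} and \eqref{eq:facts}, $\sum_{t=1}^Tu_t^2\le24\beta^2dL+2$.

Let $Y_t=D_t^2/H^2\in[0,1]$. Since $e^{-\mu y}\le1-\mu(1-\mu/2)y$ for $y\in[0,1]$, the process $\exp\big(\mu\sum_{i<t}[(1-\mu/2)\EE_iY_{i+1}-Y_{i+1}]\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
\begin{align*}
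(1-\mu/2)\sum_{t=1}^T\EE_tD_{t+1}^2\le S+H^2+H^3\log(1/\delta).
\end{align*}
On both events, summing \eqref{eq:squared} and using $\gamma\le(1-\mu/2)^2$ yields
\begin{align*}
S\le(1-\mu/2)S+H^2+H^3\log(1/\delta)+H(24\beta^2dL+2).
\end{align*}
Solving for $S$ and using $H\ge1$ proves the claim.
\end{proof}

Take $\lambda=1$. On the event of the proposition, for every $\epsilon>0$, at most $\tilde O(d^2/((1-\gamma)^4\epsilon^2))$ of the first $T$ rounds have $\Delta_t>\epsilon$. For their modification of UCLK, \citet{chen2022sample} proved the bound $\tilde O(d^2/((1-\gamma)^4\epsilon^2)+1/((1-\gamma)^6\epsilon^2))$. Their count covers the whole infinite trajectory, whereas ours depends logarithmically on $T$, so ours does not imply theirs.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011improved}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari (2011).
Improved algorithms for linear stochastic bandits.
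In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Ayoub et~al.(2020)]{ayoub2020model}
A.~Ayoub, Z.~Jia, C.~Szepesv\'ari, M.~Wang and L.~F. Yang (2020).
Model-based reinforcement learning with value-targeted regression.
In \emph{International Conference on Machine Learning}.

\bibitem[Azuma(1967)]{azuma1967}
K.~Azuma (1967).
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal} 19, 357--367.

\bibitem[Blackwell(1965)]{blackwell1965discounted}
D.~Blackwell (1965).
Discounted dynamic programming.
\emph{Annals of Mathematical Statistics} 36, 226--235.

\bibitem[Chae et~al.(2024)]{chae2024learning}
W.~Chae, K.~Hong, Y.~Zhang, A.~Tewari and D.~Lee (2024).
Learning infinite-horizon average-reward linear mixture MDPs of bounded span.
arXiv:2410.14992.

\bibitem[Chen et~al.(2022)]{chen2022sample}
Y.~Chen, J.~He and Q.~Gu (2022).
On the sample complexity of learning infinite-horizon discounted linear kernel MDPs.
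In \emph{International Conference on Machine Learning}.

\bibitem[de~la Pe\~na et~al.(2004)]{delapena2004self}
V.~H. de~la Pe\~na, M.~J. Klass and T.~L. Lai (2004).
Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws.
\emph{Annals of Probability} 32, 1902--1933.

\bibitem[Flynn et~al.(2023)]{flynn2023improved}
H.~Flynn, D.~Reeb, M.~Kandemir and J.~Peters (2023).
Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Jaksch et~al.(2010)]{jaksch2010near}
T.~Jaksch, R.~Ortner and P.~Auer (2010).
Near-optimal regret bounds for reinforcement learning.
\emph{Journal of Machine Learning Research} 11, 1563--1600.

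\bibitem[Jia et~al.(2020)]{jia2020model}
Z.~Jia, L.~F. Yang, C.~Szepesv\'ari and M.~Wang (2020).
Model-based reinforcement learning with value-targeted regression.
In \emph{Learning for Dynamics and Control}.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020bandit}
T.~Lattimore and C.~Szepesv\'ari (2020).
\emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Lee et~al.(2023)]{lee2023improved}
J.~Lee, S.-Y. Yun and K.-S. Jun (2023).
Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion.
arXiv:2310.18554.

\bibitem[Liu and Su(2020)]{liu2020regret}
S.~Liu and H.~Su (2020).
Regret bounds for discounted MDPs.
arXiv:2002.05138.

\bibitem[Moulin and Neu(2023)]{moulin2023optimistic}
A.~Moulin and G.~Neu (2023).
Optimistic planning by regularized dynamic programming.
In \emph{International Conference on Machine Learning}. arXiv:2302.14004.

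\bibitem[Ville(1939)]{ville1939}
J.~Ville (1939).
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.

\bibitem[Zanette et~al.(2021a)]{zanette2021cautiously}
A.~Zanette, C.-A. Cheng and A.~Agarwal (2021a).
Cautiously optimistic policy optimization and exploration with linear function approximation.
In \emph{Conference on Learning Theory}. arXiv:2103.12923.

\bibitem[Zanette et~al.(2021b)]{zanette2021design}
A.~Zanette, K.~Dong, J.~Lee and E.~Brunskill (2021b).
Design of experiments for stochastic contextual linear bandits.
In \emph{Advances in Neural Information Processing Systems}. arXiv:2107.09912.

\bibitem[Zhou et~al.(2021a)]{zhou2021nearly}
D.~Zhou, Q.~Gu and C.~Szepesv\'ari (2021a).
Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes.
In \emph{Conference on Learning Theory}. arXiv:2012.08507.

\bibitem[Zhou et~al.(2021b)]{zhou2021provably}
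D.~Zhou, J.~He and Q.~Gu (2021b).
Provably efficient reinforcement learning for discounted MDPs with feature mapping.
In \emph{International Conference on Machine Learning}. First posted on arXiv in June 2020.

\end{thebibliography}
\end{document}
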